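\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\thmtitle}[1]{\textup{\textsl{(#1):}}}
\newcommand{\remend}{\hfill$\bullet$}

\title{Learning CVaR-based Wardrop equilibria in polynomial time\\ without monotonicity}
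\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study routing games in which travelers minimize the conditional value-at-risk (CVaR) of their path cost. Stochastic approximation is known to find an equilibrium when the associated variational inequality is strictly monotone, a property that can fail once the uncertainty depends on congestion. We replace monotonicity by a condition on the network alone. On extension-parallel networks, for arbitrary nondecreasing Lipschitz edge costs with arbitrarily correlated uncertainty, we give an algorithm that finds an $\epsilon$-equilibrium in a number of iterations polynomial in the size of the network and in $\log(1/\epsilon)$. Each iteration uses one empirical CVaR and polynomially many further operations, and estimation errors do not accumulate. The usual projected dynamics can be unstable on these networks. We also show that, among acyclic networks with one origin and one destination, they are exactly the ones on which a finite sample budget suffices to locate an equilibrium. Joining two of them in series makes approximate equilibria PPAD-hard to compute, although polynomially many samples suffice to find one on every network.
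\end{abstract}

\section{Introduction}
When travel times are uncertain, a risk-averse traveler may rank routes by the conditional value-at-risk (CVaR) of their cost. The resulting Wardrop equilibria solve a variational inequality (VI) whose map can only be estimated, with bias, from samples. Verbree and Cherukuri~\cite{VC20} showed that stochastic approximation (SA) solves such a VI if the map is strictly monotone. Their sufficient condition for this requires the uncertainty to enter as an additive term that does not depend on the flow. On a congested road, however, the spread of the travel time changes with the load. Two paths that share an edge then have different worst cases, and they react differently to the load on that edge. Monotonicity can be lost even though every edge becomes more expensive with use in every scenario. This paper asks when an equilibrium can still be learned from samples, and whether this can be done efficiently.

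\subsubsection*{Literature review}
The SA schemes of~\cite{VC20} are extended in~\cite{VC22}, again under strict monotonicity. Sample average approximation~\cite{C19} replaces the VI by an empirical one, which still has to be solved. Risk-averse equilibria with flow-independent uncertainty are studied in~\cite{OS10}. Nikolova and Stier-Moses~\cite{NS14} treat flow-dependent uncertainty in the mean--standard deviation model and establish existence. If the risk measure is additive over independent edge costs, equilibria solve a convex program, but the CVaR is not additive~\cite{CT16}. For the related model with several classes of users, uniqueness and stability depend on the network~\cite{M05,CC19}, and computation is PPAD-complete~\cite{KW18}.

Extension-parallel networks are built from single edges by parallel composition and by adding one edge in series. They were singled out by Holzman and Law-Yone~\cite{HL03} and by Milchtaich~\cite{M06}. The latter work, which allows nonadditive route costs, is the closest to ours on the structural side. The comparison of flows that gives uniqueness on these networks is essentially found there, and we claim no novelty for it. Fast convergence on these networks is known for additive costs~\cite{F10}, where a potential exists. We know of no earlier polynomial algorithm for general nonadditive costs on them, even with exact cost evaluations.

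We borrow three tools. The first is the elimination of candidates by halving~\cite{L88}, which Chen, Li and Yannakakis~\cite{CLY24} combined with balanced query points to find fixed points of contractions with few queries, though not in polynomial time. The second is iterative reweighting~\cite{L88,C95}. The third is McShane's extension formula~\cite{M34}.

\subsubsection*{Statement of Contributions}
Our main contribution is Theorem~\ref{th:main}, a polynomial-time sample-based algorithm for CVaR-based Wardrop equilibria on all extension-parallel networks. It needs no monotonicity of the VI, no independence, no smoothness and no knowledge of the cost functions. It uses the same estimator as~\cite{VC20}, with a fixed sample size, but selects flows by a search procedure in place of a gradient-type step. Some change of this kind is called for, as we exhibit a five-path example in which the projected dynamics are unstable.

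Our second contribution shows that the class of networks is the natural one. On every other acyclic network with one origin and one destination, no finite sample budget suffices to locate an equilibrium, even if the edge costs are independent and affine (Theorem~\ref{th:dichotomy}). Finally, approximate equilibria are PPAD-hard to compute on a series composition of two extension-parallel networks. This last obstruction is purely computational, since polynomially many samples suffice on every network.

\subsubsection*{Organization}
Section~\ref{sec:prelim} collects background material. Section~\ref{sec:problem} defines the game and gives the unstable example. The algorithm is developed in Section~\ref{sec:alg}, other networks are treated in Section~\ref{sec:other}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $[x]_+:=\max(x,0)$. Running time counts arithmetic operations and comparisons.

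\subsection{Networks}
A \emph{network} $\GG$ is an acyclic directed multigraph with an origin and a destination, in which every edge lies on a path from the origin to the destination. The set of these paths is $\PP$ and the set of edges is $\EE$. Let $n:=|\PP|\ge2$ and $m:=|\EE|$, and let $\ell$ be the largest number of edges on a path. The demand is normalized to one, so the set of flows $\HH$ is the probability simplex in $\real^\PP$. With $\PP_e:=\{p\in\PP \mid e\in p\}$, the \emph{load} of edge $e$ is $x_e(h):=\sum_{p\in\PP_e}h_p$.

We call $\GG$ \emph{laminar} if any two of the sets $\PP_e$ are nested or disjoint. These are the extension-parallel networks~\cite{HL03,M06}, but we use only the definition. In a laminar network, the sets $\PP_e$ with $e\in p$ form a chain. Its smallest member is $\{p\}$, because no other path contains all edges of $p$. Thus every path has a private edge, and $n\le m$.

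An example is the \emph{comb} $\KK_k$, with origin $v_0$ and destination $v_k$. For $i=1,\dots,k$, it has a spine edge from $v_{i-1}$ to $v_i$ and an exit edge from $v_{i-1}$ to $v_k$. Path $i\le k$ follows the first $i-1$ spine edges and takes exit $i$. Path $k+1$ follows the whole spine.

\subsection{Variational inequalities}
For $F:\HH\to\real^\PP$, a flow $h^*$ solves $\VI(F,\HH)$ if $(h-h^*)^\top F(h^*)\ge0$ for all $h\in\HH$. A solution exists if $F$ is continuous~\cite{FP03}. The solutions are the zeros of
\[
\gap_F(h):=\max_{p:\,h_p>0}F_p(h)-\min_{q\in\PP}F_q(h),
\]
which is the most that any traveler can gain by switching paths. Changing each component of $F(h)$ by at most $\delta$ changes the gap by at most $2\delta$. The map $F$ is \emph{monotone} if $(F(h)-F(h'))^\top(h-h')\ge0$ on $\HH$.

\subsection{Conditional Value-at-Risk}
Throughout, $\alpha\in(0,1)$. The quantity $\CVaR_\alpha[Z]:=\inf_t\{t+\alpha^{-1}\mathbb{E}[Z-t]_+\}$ is the mean of the largest $\alpha$-fraction of the outcomes of $Z$. For a constant $c$,
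\begin{equation}\label{eq:order}
Z\le Z'+c\ \text{ almost surely}\quad\Longrightarrow\quad \CVaR_\alpha[Z]\le\CVaR_\alpha[Z']+c .
\end{equation}
Let $\widehat{\CVaR}{}^N_\alpha[Z]$ be the CVaR of the empirical distribution of $N$ independent samples of $Z$. If $Z$ takes values in $[0,B]$, then~\cite[Theorem 3.1]{WG10} gives
\begin{equation}\label{eq:conc}
\mathbb{P}\Big[\big|\widehat{\CVaR}{}^N_\alpha[Z]-\CVaR_\alpha[Z]\big|\ge\delta\Big]\le 6\exp\Big(-\frac{\alpha\delta^2N}{11B^2}\Big).
\end{equation}

\section{Problem statement and motivating example}\label{sec:problem}
A \emph{game} on $\GG$ consists of a random variable $u$ and edge costs $c_e(x,u)\ge0$ such that
\begin{equation}\label{eq:slopes}
\mu(x-x')\le c_e(x,u)-c_e(x',u)\le L(x-x')\qquad\text{for }0\le x'\le x\le1 .
\end{equation}
Here $L>0$, and $\mu=0$ is allowed unless stated otherwise. The path costs $C_p(h,u):=\sum_{e\in p}c_e(x_e(h),u)$ are assumed to be at most $B$. Let
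\[
F_p(h):=\CVaR_\alpha[C_p(h,u)] .
\]
A \emph{CVaR-based Wardrop equilibrium} (CWE) is a solution of $\VI(F,\HH)$. An \emph{$\epsilon$-CWE} is a flow with $\gap_F(h)\le\epsilon$.

An algorithm knows $\GG$, $\alpha$, $L$ and $B$. In each iteration it selects a flow $h$ and receives fresh independent samples of $C(h,u)$. It knows neither the functions $c_e$ nor the law of $u$.

By~\eqref{eq:order} and~\eqref{eq:slopes},
\begin{equation}\label{eq:adm}
F_p(h)-F_p(h')\le d_p(h,h'):=L\sum_{e\in p}[x_e(h)-x_e(h')]_+ .
\end{equation}
We call any map $F:\HH\to[0,B]^\PP$ that satisfies~\eqref{eq:adm} \emph{admissible}. This is the only property of $F$ that our algorithm uses. The next lemma shows that the sensitivities of different paths to the same edge can be unrelated.

\begin{lemma}\label{le:affine}\thmtitle{Affine maps are CVaR maps}
Let $a_p\ge0$ and $a_{p,e}\ge0$ be given for $p\in\PP$ and $e\in p$. There is a game with $n+1$ scenarios and affine edge costs in which, up to an additive constant common to all paths,
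\[
F_p(h)=a_p+\sum_{e\in p}a_{p,e}\,x_e(h).
\]
\end{lemma}
\begin{proof}
Let $\pi:=\min(\alpha,1-\alpha)/n$. The variable $u$ equals each $p\in\PP$ with probability $\pi$, and equals $0$ otherwise. Let $H:=(\alpha/\pi)\max_p(a_p+\sum_{e\in p}a_{p,e})$. Set $c_e(x,0):=0$ and
\[
c_e(x,p):=\frac{\alpha}{\pi}\Big(a_{p,e}\,x+\frac{a_p}{|p|}\Big)\ \text{ if }e\in p,\qquad c_e(x,p):=-H\ \text{ if }e\notin p .
\]
The cost of path $p$ is nonnegative in scenario $p$ and zero in scenario $0$. It is nonpositive in any scenario $q\ne p$, since $p$ has an edge outside $q$. As $\mathbb{P}[u=p]\le\alpha\le\mathbb{P}[u=0]$, its CVaR is $(\pi/\alpha)C_p(h,p)$, as required. To make all costs nonnegative, number the vertices in topological order and add $H(j-i)$ to each edge from $i$ to $j$. This adds the same constant to every path.
\end{proof}

The projected scheme of~\cite{VC20} is a sampled version of $h^{k+1}=\Pi_\HH(h^k-\gamma^kF(h^k))$, where $\Pi_\HH$ is the Euclidean projection. Its analysis rests on the stability of the corresponding continuous-time dynamics. In the relative interior of $\HH$, these are
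\begin{equation}\label{eq:ode}
\dot h_p=-F_p(h)+\frac1n\sum_{q\in\PP}F_q(h).
\end{equation}

\begin{proposition}\label{pr:unstable}\thmtitle{Instability of the projected dynamics}
There is a game on $\KK_4$ with $\mu>0$ whose unique CWE is a linearly unstable equilibrium of~\eqref{eq:ode}. In particular, $F$ is not monotone.
\end{proposition}
\begin{proof}
Let $X_1,\dots,X_4$ be the spine loads. By Lemma~\ref{le:affine}, we may take $F=(0,X_1,X_2,X_3,40X_1+X_4)$ plus constants. In deviations from an interior equilibrium, \eqref{eq:ode} becomes
\[
\dot X_j=\sum_{i<j}X_i-j\sigma\quad(j=1,\dots,4),\qquad 5\sigma=41X_1+X_2+X_3+X_4 .
\]
For a mode $e^{st}$ with $X_1=1$, the four differential equations give $\sigma=-s$ and
\[
X_2=2+s^{-1},\qquad X_3=3+3s^{-1}+s^{-2},\qquad X_4=4+6s^{-1}+4s^{-2}+s^{-3}.
\]
The equation for $\sigma$ then reads $5s^4+50s^3+10s^2+5s+1=0$. The first column of the Routh array is $(5,50,19/2,-5/19,1)$, so two roots have positive real part. This persists if we add $\mu x$ to every edge cost, with $\mu>0$ small. Choose the constants so that all paths cost the same at the uniform flow. That flow is then a CWE, and it is the only one by Proposition~\ref{pr:error} below.
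\end{proof}

\section{A sample-based algorithm for solving $\VI(F,\HH)$}\label{sec:alg}
This section proves our main result.

\begin{theorem}\label{th:main}\thmtitle{Polynomial-time learning on laminar networks}
Let $\GG$ be laminar, let $\epsilon\in(0,B]$, and put $\Lambda:=\log_2(2n\ell(B+L)/\epsilon)$. There is a deterministic algorithm that performs at most $T=O(n^{10}\Lambda^5)$ iterations, asks in each of them for an estimate of one value $F_p(h)$, uses $\poly(m,\Lambda)$ further operations, and returns a flow $\bar h$ with the following properties.
\begin{enumerate}
\item[(i)] If $F$ is admissible and every estimate has error at most $\delta$, then $\gap_F(\bar h)\le\epsilon+2\delta$. The algorithm need not know $\delta$.
\item[(ii)] Let $\zeta\in(0,1)$. In any game on $\GG$, if each estimate is the empirical CVaR of
\[
N\ge\frac{11B^2}{\alpha\epsilon^2}\ln\frac{6T}{\zeta}
\]
samples, then $\bar h$ is a $3\epsilon$-CWE with probability at least $1-\zeta$.
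\end{enumerate}
\end{theorem}

A flow on a laminar network is described by the ratios in which it splits at the nodes of a tree. The central task is to decide whether these ratios can be chosen so that every path costs at least a given amount. We first solve an abstract form of this task. We then use it to compute equilibria from exact values, and finally account for estimation errors.

\subsection{Feasibility problems on trees}
Consider a rooted tree with $n$ leaves in which each internal node has a left and a right child. Each internal node $v$ carries a variable $\theta_v\in\{0,\dots,M_v\}$, where $M_v\le M$ and $M\ge1$. Let
\[
b:=\lceil\log_2(M+2)\rceil .
\]
Large values of $\theta_v$ \emph{favor} the left child of $v$ and its descendants. Small values favor the right child and its descendants. For a node $z$, we write $\theta'\preceq_z\theta$ if $\theta_v$ favors $z$ at least as much as $\theta'_v$ does, at every proper ancestor $v$ of $z$.

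A \emph{tree problem} attaches to each leaf $p$ a \emph{test} $\chi_p(\theta)\in\{0,1\}$, available as an oracle, such that
\begin{equation}\label{eq:test}
\theta'\preceq_p\theta\quad\Longrightarrow\quad\chi_p(\theta')\le\chi_p(\theta).
\end{equation}
In particular, $\chi_p$ depends only on the variables at the ancestors of $p$. A \emph{solution} is a vector $\theta$ at which all tests equal one. The problem is \emph{feasible} if it has a solution.

Fixing the variables above a node $z$ gives a tree problem on its subtree. We call $z$ feasible if this problem is feasible. By~\eqref{eq:test}, a feasible node stays feasible when the variables above it become more favorable to it. Hence the values of $\theta_v$ at which a given child of $v$ is feasible form an initial or final segment of $\{0,\dots,M_v\}$, possibly empty. Bisection finds this segment with at most $b$ feasibility decisions for that child.

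Applying bisection recursively, always to the smaller child, takes up to $n\,b^{\log_2n}$ tests, which is not polynomial. We reach polynomial time in three steps. The first uses few tests but much time.

\begin{lemma}\label{le:elim}\thmtitle{Elimination}
Feasibility can be decided in at most $n^2b$ rounds, each of which evaluates all tests at a single point. The remaining work takes time $(n^2b+1)^n\poly(n,b)$.
\end{lemma}
\begin{proof}
We maintain a set $S$ that contains all solutions, starting from the whole grid. If $S$ is empty, the problem is infeasible. Otherwise we construct a point $\theta$ and sets $S_v$ from the root downwards, with $S_{\rm root}:=S$.

Suppose that $v$ has $n_v$ leaves below it, of which $n'$ are on the left. Let $\theta_v$ be the least $t$ such that at least a fraction $n'/n_v$ of the points $\theta'\in S_v$ have $\theta'_v\le t$. Pass the points with $\theta'_v\le\theta_v$ to the left child, and those with $\theta'_v\ge\theta_v$ to the right child. By minimality, the right child receives at least a fraction $1-n'/n_v$. Thus each leaf $p$ has $|S_p|\ge|S|/n$, and every $\theta'\in S_p$ satisfies $\theta'\preceq_p\theta$.

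Evaluate all tests at $\theta$, and stop if $\theta$ is a solution. Otherwise choose $p$ with $\chi_p(\theta)=0$ and remove the box $\{\theta'\mid\theta'\preceq_p\theta\}$ from $S$. By~\eqref{eq:test}, no solution is removed. After $n^2b$ such rounds, $|S|\le2^{bn}e^{-nb}<1$.

Each removed box cuts each coordinate range at most once. So $S$ is always a union of cells of a product partition with at most $(n^2b+1)^n$ cells. By listing the cells, we can count the points of $S$ in any box. Each $S_v$ is the intersection of $S$ with a box, so $\theta_v$ can be found by bisection on such counts.
\end{proof}

The second step applies elimination to trees with only about $\sqrt b$ leaves. Such trees are small enough for the counting to be cheap. They are also large enough that a level of recursion, which costs a factor $\poly(b)$, shrinks the problem by a factor $\sqrt b$.

\begin{lemma}\label{le:coarse}\thmtitle{Coarse grids}
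If $M\le2n$, then one can decide feasibility, and find a solution if there is one, with $O(n^8\log^2(2n))$ tests and in time $\poly(n)$.
\end{lemma}
\begin{proof}
Let $s:=\lceil\sqrt b\,\rceil\ge2$. We show by induction that a subtree with $\nu$ leaves can be decided with at most $s^2\nu^7$ tests. If $\nu\le s$, then Lemma~\ref{le:elim} needs at most $\nu^3b\le s^2\nu^7$ tests.

Let $\nu>s$. Call a node of the subtree \emph{large} if it has more than $\nu/s$ leaves below it, and \emph{small} otherwise. The root of the subtree is large and all leaves are small. A large node is a \emph{branch}, \emph{chain} or \emph{bottom} node if it has two, one or no large children, respectively. The bottom nodes have disjoint subtrees, so there are fewer than $s$ of them. Delete the small nodes and suppress the chain nodes. What remains is a binary tree, the \emph{skeleton}, whose internal nodes are the branch nodes and whose leaves are the bottom nodes.

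Given values $\beta$ at the branch nodes, we fill in the chain nodes greedily from the top down. At a chain node, among the values for which its small child is feasible, we take the one most favorable to its large child. If there is no such value, the node \emph{fails} and nothing below it is processed. For a bottom node $z$, let $\psi_z(\beta):=1$ if no ancestor of $z$ fails and $z$ is feasible for the resulting values. Otherwise let $\psi_z(\beta):=0$.

The greedy values have the following property. Let $\theta'$ be values at the proper ancestors of $z$ for which the small child of every chain ancestor of $z$ is feasible. Suppose that $\beta$ favors $z$ at least as much as $\theta'$ at the branch ancestors of $z$. Then no ancestor of $z$ fails, and the resulting values $\theta$ satisfy $\theta'\preceq_z\theta$. To see this, descend towards $z$. On reaching a chain node $w$, we have $\theta'\preceq_w\theta$ by induction. Hence the small child of $w$ is still feasible if $w$ takes the value $\theta'_w$. The greedy choice therefore exists and favors $z$ at least as much as $\theta'_w$.

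Taking for $\theta'$ the greedy values of another assignment $\beta'$ with $\psi_z(\beta')=1$ shows that the $\psi_z$ satisfy~\eqref{eq:test} on the skeleton. Taking for $\theta'$ a solution shows that the skeleton problem is feasible if the subtree is. Conversely, suppose that $\psi_z(\beta)=1$ for all $z$. Every chain node lies above a bottom node, so none fails. Thus all bottom nodes and all small children of chain nodes are feasible. Their subtrees partition the leaves, so the whole subtree is feasible.

We decide the skeleton problem by Lemma~\ref{le:elim}, in at most $s^2b$ rounds. A round needs one greedy pass. A chain node takes at most $b$ recursive calls on its small child. A bottom node takes at most $b$ calls to find the least value at which its left child is feasible, and one call on its right child at that value. Let $\nu_1,\nu_2,\dots$ be the numbers of leaves below the small children of large nodes. Then $\nu_i\le\nu/s$ and $\sum_i\nu_i=\nu$. The number of tests is at most
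\[
s^2b^2\sum_is^2\nu_i^7\le s^8(\nu/s)^6\,\nu=s^2\nu^7,
\]
which completes the induction.

Every call leads to at least one test and the recursion has depth $O(\log 2n)$, so there are $\poly(n)$ calls. Each call spends time $(s^4+1)^s\poly(n)$ outside its subcalls. This is polynomial because $s=O(\sqrt{\log 2n})$.

To find a solution of a feasible problem, give the root the least value at which its left child is feasible. The right child is then feasible too, and we continue in both subtrees. This takes at most $nb$ decisions.
\end{proof}

The third step reduces a fine grid to a sequence of coarse ones. It relies on a short certificate of infeasibility. A \emph{cut} at $v$ is an integer $c_v\in\{-1,\dots,M_v\}$. A family of cuts \emph{routes} a point $\theta$ from the root to a leaf, by going left at $v$ if $\theta_v\le c_v$ and right otherwise.

\begin{lemma}\label{le:cert}\thmtitle{Certificate of infeasibility}
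An infeasible tree problem has a family of cuts that routes every $\theta$ to a leaf $p$ with $\chi_p(\theta)=0$.
\end{lemma}
\begin{proof}
We use induction, the case of a single leaf being trivial. At the root $v$, let $c_v$ be the largest value at which the left child is infeasible, or $-1$ if there is none. If $c_v<M_v$, then the left child is feasible at $c_v+1$, so the right child is not. Use the cuts given by induction for the left subtree at the value $c_v$, and for the right subtree at the value $c_v+1$. If one of these values is out of range, no point is routed to that subtree, and its cuts are arbitrary. A value $\theta_v\le c_v$ favors the left child no more than $c_v$ does, and a value $\theta_v>c_v$ favors the right child no more than $c_v+1$ does. The claim now follows from~\eqref{eq:test}.
\end{proof}

\begin{proposition}\label{pr:tree}\thmtitle{Tree problems are decidable in polynomial time}
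Feasibility of any tree problem can be decided with $O(n^9b\log^2(2n))$ tests and in time $\poly(n,b)$.
\end{proposition}
\begin{proof}
Give every cut at every node a weight, initially one, and let $W_v$ be the total weight at $v$. Say that a cut $c$ is \emph{inside} an interval $I$ if $c$ and $c+1$ both belong to $I$. Repeat the following round $J:=4nb$ times.
\begin{enumerate}
\item Split each range $\{0,\dots,M_v\}$ at the cuts where the cumulative weight first reaches $iW_v/(2n)$, for $i=1,\dots,2n-1$. This gives at most $2n$ intervals, and the cuts inside any one of them weigh at most $W_v/(2n)$ in total.
\item Form a coarse tree problem in which the variable at $v$ selects one of these intervals $I_v$. The test of leaf $p$ is $\chi_p$, evaluated at a corner of $\prod_vI_v$ most favorable to $p$. These tests satisfy~\eqref{eq:test}. Solve this problem by Lemma~\ref{le:coarse}.
\item If the coarse problem is infeasible, answer ``infeasible''. Otherwise take a solution $(I_v)$ and, for every $v$, double the weights of the cuts inside $I_v$.
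\end{enumerate}
If all $J$ rounds are completed, answer ``feasible''.

The intervals containing a solution of the original problem solve the coarse problem. So the answer ``infeasible'' is always correct.

Now suppose that the original problem is infeasible, and let $(c_v)$ be the cuts of Lemma~\ref{le:cert}. In any coarse solution, some $c_v$ is inside $I_v$. Otherwise all points of $\prod_vI_v$ would be routed to the same leaf $p$, and $\chi_p$ would vanish at every corner. Hence the product of the weights of the cuts $c_v$ at least doubles in each completed round. Each $W_v$ starts at no more than $2^b$ and grows by a factor of at most $1+1/(2n)$ per round. Completing $J$ rounds would give
\[
2^J\le\prod_vW_v\le2^{bn}e^{J/2},
\]
that is, $8^{nb}\le e^{2nb}$, which is false. So the algorithm answers ``infeasible''.

The weights at a node are at most $2^J$ and are constant on each of at most $2J+1$ intervals. They can therefore be maintained in polynomial time.
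\end{proof}

\subsection{From feasibility to equilibrium}
\begin{lemma}\label{le:exact}\thmtitle{Equilibria from exact values}
Let $\GG$ be laminar, $F$ admissible and $\epsilon\in(0,B]$. A deterministic algorithm finds a flow with $\gap_F\le\epsilon$ from $O(n^{10}\Lambda^5)$ exact values $F_p(h)$, in time $\poly(m,\Lambda)$.
\end{lemma}
\begin{proof}
Ordered by inclusion, $\PP$ and the sets $\PP_e$ form a tree whose leaves are the paths. Insert nodes to make it binary. Set
\[
\eta:=\frac{\epsilon}{2n},\qquad K:=\max\Big\{2nB,\ \frac{4n\ell LB}{\epsilon}\Big\},\qquad M:=\lceil K/\eta\rceil .
\]
Then $K\ge\ell L$ and $b=O(\Lambda)$. For $\theta_v\in\{0,\dots,M\}$, let $h(\theta)$ be the flow in which each node $v$ sends a fraction $\theta_v/M$ of what it receives to its left child, and the rest to its right child. Define
\[
g_p(\theta):=\min\{F_p(h(\theta)),\ Kh_p(\theta)\},\qquad G_p(\theta):=\lfloor g_p(\theta)/\eta\rfloor\in\{0,\dots,M\}.
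\]
The flow $h_p$ and the load of each edge of $p$ are products of fractions sent towards $p$. By~\eqref{eq:adm}, $G_p$ is therefore nondecreasing with respect to $\preceq_p$. Changing one variable by one changes these products by at most $1/M$. It thus changes $g_p$ by at most $K/M\le\eta$, and $G_p$ by at most one. Also, $G_p=0$ whenever $h_p=0$.

Given the variables above a node $z$, let $V_z$ be the maximum, over the variables in its subtree, of the minimum of $G_p$ over its leaves. The inequality $V_z\ge j$ says that the tree problem with tests ``$G_p\ge j$'' is feasible, and each such test needs one value of $F_p$. So $V_z$ can be computed by $O(b)$ applications of Proposition~\ref{pr:tree}.

We fix the variables from the root downwards. At a node $v$, let $V^{\rm l}(t)$ and $V^{\rm r}(t)$ be the values of its left and right child when $\theta_v=t$. Then $V_v=\max_t\min\{V^{\rm l}(t),V^{\rm r}(t)\}$. The function $V^{\rm l}$ is nondecreasing with $V^{\rm l}(0)=0$, and $V^{\rm r}$ is nonincreasing with $V^{\rm r}(M)=0$. Both change by at most one per step. Find by bisection the least $t$ with $V^{\rm l}(t)\ge V^{\rm r}(t)$, and set $\theta_v:=t$. We claim that
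\begin{equation}\label{eq:balance}
V_v=V^{\rm r}(t)\le V^{\rm l}(t)\le V_v+1 .
\end{equation}
If $t=0$, all three values are zero. Otherwise $V^{\rm l}(t-1)\le V^{\rm r}(t-1)-1\le V^{\rm r}(t)$. So no value below $t$ gives a minimum larger than $V^{\rm r}(t)$, and neither does a value above $t$. Also $V^{\rm l}(t)\le V^{\rm l}(t-1)+1\le V^{\rm r}(t)+1$. This proves~\eqref{eq:balance}.

The tree has depth at most $n-1$. With $\lambda:=\eta V_{\rm root}$, the final $\theta$ therefore satisfies
\[
\lambda\le g_p(\theta)\le\lambda+n\eta=\lambda+\epsilon/2\qquad\text{for all }p\in\PP .
\]
At $h=h(\theta)$, every path has $F_p\ge\lambda$. Every path with $h_p>B/K$ has $F_p=g_p\le\lambda+\epsilon/2$. Move the flow of all other paths to a path of largest flow, which carries at least $1/n>B/K$. Each load changes by at most $nB/K$, so each $F_p$ changes by at most $\epsilon/4$. The resulting flow has gap at most $\epsilon$.

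We have used $O(nb^2)$ feasibility decisions, and hence $O(n^{10}b^3\log^2(2n))=O(n^{10}\Lambda^5)$ values.
\end{proof}

\subsection{Estimation error, sample sizes, and distance to equilibrium}
The preceding algorithm relies on~\eqref{eq:adm} holding exactly, whereas estimates may violate it. We correct each estimate so that it is consistent with the earlier ones.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Run the algorithm of Lemma~\ref{le:exact}, and let $T$ be its bound on the number of values. Suppose that iteration $k$ asks for $F_p(h^k)$. Truncate the estimate to $[0,B]$, and give the algorithm its projection $a_k$ onto the interval
\begin{equation}\label{eq:clip}
\Big[\max_j\big(a_j-d_p(h^j,h^k)\big),\ \min_j\big(a_j+d_p(h^k,h^j)\big)\Big].
\end{equation}
Here $j$ ranges over the earlier iterations that concerned the same path $p$, and the interval is $\real$ if there are none. The function $d_p$ satisfies the triangle inequality. By induction, the interval is therefore nonempty, $a_k\in[0,B]$, and $a_i-a_j\le d_p(h^i,h^j)$ for all iterations $i,j$ that concern $p$.

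At any stage, the map $\bar F_p(h):=\min\{B,\min_j(a_j+d_p(h,h^j))\}$ is admissible and reproduces all answers given so far. The run is thus a run of Lemma~\ref{le:exact} on an admissible map. It stops within $T$ iterations, whatever the estimates are.

(i) If the earlier answers have error at most $\delta$, then~\eqref{eq:adm} shows that the left end of~\eqref{eq:clip} is at most $F_p(h^k)+\delta$ and the right end is at least $F_p(h^k)-\delta$. So $a_k$ has error at most $\delta$ as well. At termination, define
\[
\tilde F_p:=\max\{F_p-\delta,\ \min\{\bar F_p,\ F_p+\delta\}\}.
\]
This map takes values in $[0,B]$, and maxima and minima preserve~\eqref{eq:adm}, so it is admissible. It reproduces all answers, and hence $\gap_{\tilde F}(\bar h)\le\epsilon$ by Lemma~\ref{le:exact}. Since $|\tilde F_p-F_p|\le\delta$ everywhere, $\gap_F(\bar h)\le\epsilon+2\delta$.

(ii) The samples in each iteration are independent of the past. By~\eqref{eq:conc} and a union bound, all estimates have error at most $\epsilon$ with probability at least $1-\zeta$. Now apply (i).
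\end{proof}

\begin{remark}\thmtitle{Sample complexity}
The dependence on $\alpha$ and $\epsilon$ is optimal up to logarithms. Take two parallel edges with flow-independent costs. One costs $B/2$. The other costs $B$ with probability $\alpha(1/2\pm2\epsilon/B)$ and zero otherwise, where $\epsilon\le B/8$. An $\epsilon$-CWE reveals the sign, and the two laws have Kullback--Leibler divergence $O(\alpha\epsilon^2/B^2)$. So $\Omega(B^2/(\alpha\epsilon^2))$ samples are needed. We have not optimized the power of $n$. Using Lemma~\ref{le:elim} in place of Proposition~\ref{pr:tree} reduces the number of sampled flows to $O(n^3\Lambda^3)$, at the price of exponential computation. \remend
\end{remark}

\begin{remark}\thmtitle{Other risk measures}
Part (i) applies to every risk measure that satisfies~\eqref{eq:order}, including the value-at-risk and all spectral risk measures. It also applies to the mean--standard deviation model of~\cite{NS14}, if the means and standard deviations of the edge costs are nondecreasing and Lipschitz in the load. \remend
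\end{remark}

When the costs are strictly increasing, a small gap implies proximity to the equilibrium. The proof is a quantitative form of the comparison of flows in~\cite{M06}.

\begin{proposition}\label{pr:error}\thmtitle{Error bound}
Consider a game with $\mu>0$ on a laminar network, and let $h^*$ be a CWE. For all $h\in\HH$ and $e\in\EE$,
\[
|x_e(h)-x_e(h^*)|\le\mu^{-1}(2\ell L/\mu)^{\ell}\,\gap_F(h).
\]
In particular, the CWE is unique.
\end{proposition}
\begin{proof}
Consider the tree formed by $\PP$ and the distinct sets $\PP_e$. Its depth is at most $\ell$, and the children of an internal node partition it. Let $\Delta_S:=\sum_{p\in S}(h_p-h^*_p)$. Let $\omega_j$ be the largest $|\Delta_S|$ over nodes of depth at most $j$, so that $\omega_0=0$.

Suppose that a node $S$ of depth $j+1$ has $\Delta_S>\omega_j$. Then some sibling $S'$ has $\Delta_{S'}<0$. Descend from $S$ through nodes with $\Delta>0$ to a path $p$, and from $S'$ through nodes with $\Delta<0$ to a path $q$. By~\eqref{eq:order} and~\eqref{eq:slopes},
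\[
F_p(h)-F_p(h^*)\ge\mu\Delta_S-\ell L\omega_j,\qquad F_q(h)-F_q(h^*)\le\ell L\omega_j .
\]
Since $h_p>0$, we have $F_p(h)-F_q(h)\le\gap_F(h)$. Since $h_q^*>0$, we have $F_q(h^*)\le F_p(h^*)$. Hence $\mu|\Delta_S|\le\gap_F(h)+2\ell L\omega_j$. If $\Delta_S<-\omega_j$, the same bound follows with $q$ below $S$ and $p$ below a sibling. Therefore
\[
\omega_{j+1}\le\mu^{-1}\gap_F(h)+(2\ell L/\mu)\,\omega_j ,
\]
and iterating gives the bound. Uniqueness follows because every path has a private edge.
\end{proof}

\section{Networks that are not laminar}\label{sec:other}
Call $\GG$ \emph{learnable} if, for all $0<\mu\le L$, $B$ and $\epsilon>0$, there is an algorithm with a finite sample budget that has the following property. In every game on $\GG$ with these constants, with probability at least $2/3$, it returns a flow whose loads are all within $\epsilon$ of those of some CWE.

For risk-neutral travelers and $\mu>0$, the equilibrium loads are unique on every network. Any amount of risk aversion changes this.

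\begin{theorem}\label{th:dichotomy}\thmtitle{Characterization of learnable networks}
For every $\alpha\in(0,1)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\GG$ is laminar;
\item[(ii)] in every game on $\GG$ with $\mu>0$, the equilibrium loads are unique;
\item[(iii)] $\GG$ is learnable.
\end{enumerate}
If (i) holds, a budget of order $\epsilon^{-2}$, up to logarithms, suffices for fixed $\GG,\alpha,\mu,L,B$. If (i) fails, then (ii) and (iii) already fail for independent affine edge costs with at most two outcomes per edge.
\end{theorem}
\begin{proof}
Theorem~\ref{th:main} and Proposition~\ref{pr:error} give all claims when (i) holds. Assume that $\GG$ is not laminar.

\emph{Step 1: a subnetwork.} A \emph{detour} of a path $p_0$ is a directed path that starts and ends on $p_0$ and shares no edge and no other vertex with it. We claim that some $p_0\in\PP$ has two internally disjoint detours, $D_2$ from $v'$ to $v$ and $D_1$ from $w$ to $w'$, whose ends are ordered along $p_0$ as
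\[
\text{(a)}\ \ v'<v\le w<w'\qquad\text{or}\qquad\text{(b)}\ \ v'<w<v<w' .
\]
Suppose first that some vertex has two different paths from the origin and two different paths to the destination. Any $p_0$ through this vertex has a detour before it and a detour after it. By acyclicity, this gives (a).

Suppose that there is no such vertex. Take edges $e,e'$ for which $\PP_e$ and $\PP_{e'}$ are neither nested nor disjoint. Let $p_0$ contain both, with $e$ first. A path containing $e$ but not $e'$ includes a detour $D_1$ that starts after $e$ and skips $e'$. A path containing $e'$ but not $e$ includes a detour $D_2$ that skips $e$ and ends before $e'$. A common internal vertex of $D_1$ and $D_2$ would be a vertex of the excluded kind, and so would $v$ if $v\le w$. This gives (b).

Let $A_1$ be the segment of $p_0$ from $v'$ to $\min(v,w)$, and $A_2$ the segment from $\max(v,w)$ to $w'$. In case (b), let $A_0$ be the segment from $w$ to $v$ and set $\iota:=1$. In case (a), set $\iota:=0$. Besides $p_0$, the subnetwork $p_0\cup D_1\cup D_2$ contains a path $p_i$ through $A_i$ and $D_i$ for $i=1,2$. In case (a), it also contains a path $p_3$ through both detours. The edges of $p_0$ outside the named segments lie on all these paths.

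\emph{Step 2: the costs.} Give each named segment and each detour the cost $x$, divided equally among its edges. Give each remaining edge of $p_0$ the cost $x$. Set
\[
q:=\sqrt\alpha,\quad \tau_0:=\frac{1-q}{2},\quad R:=\frac{2+2\iota}{\tau_0},\quad S:=\frac{8}{\tau_0^2},\quad \beta:=\tau_0S-1-\iota ,
\]
so that $S>R$ and $\beta>0$. For a parameter $\tau\in(0,1-q)$, let $r:=q(1-\tau)\in(\alpha,q)$. Let $U_1,U_2,W_1,W_2$ be independent Bernoulli variables, with mean $q$ for the $U_i$ and mean $r$ for the $W_i$. For $i=1,2$, add $U_iS+(1-U_i)Rx$ to one edge of $A_i$, and add $\beta+W_iS$ to one edge of $D_i$. Give every edge outside the subnetwork the cost $H+x$, where $H$ exceeds every possible cost of $p_0$. No equilibrium uses these edges. The cost functions, and hence $\mu>0$, $L$ and $B$, do not depend on $\tau$.

Consider a flow on the subnetwork, with load $y_i$ on $A_i$ and load $z_i$ on $D_i$. After subtracting a common constant, the CVaRs of the paths are
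\begin{align*}
F_0&=y_1+y_2+\iota y_0,\\
F_i&=y_i+z_i+\beta-\tau(S-Ry_i),\qquad i=1,2,\\
F_3&=z_1+z_2+2\beta-(2\tau-\tau^2)S .
\end{align*}
Indeed, the largest cost of $p_0$ has probability $q^2=\alpha$. The largest cost of $p_i$ has probability $qr=(1-\tau)\alpha$. The next outcome, $U_i=0$ and $W_i=1$, is cheaper by $S-Ry_i$, and it brings the total probability to $r>\alpha$. The largest cost of $p_3$ has probability $r^2=(1-\tau)^2\alpha$. The next is cheaper by $S$, and it also brings the total above $\alpha$.

\emph{Step 3: the equilibria.} In case (a) with $\tau=\tau_0$, we have $F_3\ge6$ and $F_0\le2$. So no equilibrium uses $p_3$ when $\tau$ is close to $\tau_0$. In both cases, writing $h_i$ for the flow on $p_i$, we then have $y_1=1-h_2$, $y_2=1-h_1$ and $z_i=h_i$, and in case (b) also $y_0=1-h_1-h_2$. It follows that $F_1-F_2=(2+\tau R)(h_1-h_2)$. At an equilibrium, this forces $h_1=h_2=:t\in[0,1/2]$. Substituting the constants gives
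\[
F_1-F_0=(\tau_0-\tau)\big(S-R(1-t)\big).
\]
For $\tau=\tau_0$, every $t\in[0,1/2]$ is an equilibrium, so (ii) fails.

For $\tau$ slightly below $\tau_0$, the only equilibrium has $z_1=0$. For $\tau$ slightly above $\tau_0$, it has $z_1=1/2$. With $\epsilon=1/5$, no output is correct in both games. For any fixed budget, the total variation distance between the laws of the output in the two games tends to zero as both parameters tend to $\tau_0$. The two success probabilities then cannot both be at least $2/3$, so (iii) fails.
\end{proof}

One may still ask for a small gap on such networks. Theorem~\ref{th:main} does not extend even to series--parallel networks with few paths, unless PPAD can be solved in randomized polynomial time.

\begin{proposition}\thmtitle{Hardness after one series composition}
Fix a rational $\alpha\in(0,1)$. It is PPAD-hard to compute a $1/(4k)$-CWE on two copies of $\KK_k$ in series, for affine edge costs with an explicitly listed set of scenarios.
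\end{proposition}
\begin{proof}
It is PPAD-hard to compute a $1/k$-approximate Nash equilibrium of a bimatrix game with cost matrices $A,A'\in[0,1]^{k\times k}$~\cite{CDT09}. Let $X_i$ and $Y_j$ be the spine loads of the first and second comb, with $X_0=Y_0=1$. Let $p_i$ take exit $i$ of the first comb and the whole spine of the second. Let $q_j$ take the whole spine of the first comb and exit $j$ of the second. With $K:=2k+4$, set
\[
F_{p_i}:=\sum_{j=1}^k\big(A_{ij}(Y_{j-1}-Y_j)+Y_j\big)+KY_k,\qquad
F_{q_j}:=\sum_{i=1}^k\big(A'_{ij}(X_{i-1}-X_i)+X_i\big)+KX_k .
\]
Give every other path the constant cost $K+k+3$. All coefficients are nonnegative and there are $(k+1)^2$ paths, so Lemma~\ref{le:affine} realizes this map by a game of polynomial size.

Let $\gap_F(h)\le1/(4k)$. At every flow, $0\le F_{p_i}-KY_k\le k+1$ and $0\le F_{q_j}-KX_k\le k+1$. So only the paths $p_i$ and $q_j$ are used. With $\xi:=\sum_ih_{p_i}$, we get $Y_k=\xi$ and $X_k=1-\xi$. If $|\xi-1/2|>1/4$, the gap would exceed $K/2-k-1=1$. Thus $\xi\in[1/4,3/4]$.

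Now $F_{p_i}$ equals $\sum_jA_{ij}h_{q_j}$ plus a term independent of $i$, and $F_{q_j}$ equals $\sum_iA'_{ij}h_{p_i}$ plus a term independent of $j$. Hence the strategies $(h_{p_i}/\xi)_i$ and $(h_{q_j}/(1-\xi))_j$ use only actions that are within $1/k$ of a best response.
\end{proof}

This hardness is not caused by a lack of information.

\begin{proposition}\thmtitle{Polynomially many samples on every network}
On any network, and with no limit on computation, an $\epsilon$-CWE can be found with probability at least $1-\zeta$ from a number of samples polynomial in $m$, $(B+L)/\epsilon$, $1/\alpha$ and $\ln(1/\zeta)$.
\end{proposition}
\begin{proof}
We may assume $\epsilon\le B$. Let $\delta:=\epsilon/12$. Partition $[0,1]^m$ into $\lceil\ell L/\delta\rceil^m$ equal cubes. For each cube that contains the load vector of a flow, pick one such flow. Apply~\eqref{eq:conc} with a union bound over these flows and the $n\le2^m$ paths. It shows that, for a polynomially large $N_0$, there exist scenarios $u_1,\dots,u_{N_0}$ whose empirical CVaR map is within $\delta$ of $F$ at the chosen flows. Both maps satisfy~\eqref{eq:adm}, so they are within $3\delta$ of each other on $\HH$.

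The $L$-Lipschitz functions from $[0,1]$ to $[0,B]$ can be approximated uniformly within $\delta/\ell$ by a fixed set of $2^{O(\ell(B+L)/\delta)}$ continuous piecewise linear functions. Let $\mathcal C$ be the family of all CVaR maps obtained from $N_0$ equally likely scenarios with edge costs in this set. The family does not depend on the game, and $\log_2|\mathcal C|$ is polynomial. Its members are continuous, and one of them is within $4\delta$ of $F$.

In each iteration, form the componentwise lower median $\Phi$ of the surviving members of $\mathcal C$. It is continuous, so $\VI(\Phi,\HH)$ has a solution $h$. Estimate all components of $F(h)$. If the estimate is within $5\delta$ of $\Phi(h)$ in every component, return $h$. Otherwise discard every member that differs from the estimate by more than $5\delta$ in some component at $h$. This discards at least half of the survivors, so there are at most $1+\log_2|\mathcal C|$ iterations.

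By~\eqref{eq:conc}, polynomially many samples per iteration make all estimates accurate to $\delta$, with probability at least $1-\zeta$. In that event the member close to $F$ is never discarded, so the algorithm returns a flow. At this flow, $F$ and $\Phi$ differ by at most $6\delta$, and therefore $\gap_F(h)\le12\delta=\epsilon$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For CVaR-based routing with congestion-dependent uncertainty, the topology of the network can take the place of monotonicity. On extension-parallel networks, equilibria can be learned in polynomial time from biased estimates, with a sample size that is nearly optimal in the accuracy and the risk level. On no other acyclic network with a single origin--destination pair can they be located with a uniform sample budget.

Three questions remain open. Our polynomial has high degree, and we do not know whether a simple recursive scheme achieves a polynomial bound. The constant relating gap to distance in Proposition~\ref{pr:error} is exponential in the path length, and we have not determined its true growth. Finally, the characterization has yet to be extended to several origin--destination pairs.

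\begin{thebibliography}{99}
\bibitem{VC20} J.~Verbree and A.~Cherukuri, ``Stochastic approximation for CVaR-based variational inequalities,'' arXiv preprint, August 2020.
\bibitem{VC22} J.~Verbree and A.~Cherukuri, ``Stochastic approximation approaches for CVaR-based variational inequalities,'' arXiv:2211.07227, 2022.
\bibitem{C19} A.~Cherukuri, ``Sample average approximation of CVaR-based Wardrop equilibrium in routing under uncertain costs,'' arXiv:1909.03783, 2019.
\bibitem{OS10} F.~Ord\'o\~nez and N.~E. Stier-Moses, ``Wardrop equilibria with risk-averse users,'' \emph{Transportation Science}, vol.~44, pp.~63--86, 2010.
\bibitem{NS14} E.~Nikolova and N.~E. Stier-Moses, ``A mean-risk model for the traffic assignment problem with stochastic travel times,'' \emph{Operations Research}, vol.~62, pp.~366--382, 2014.
\bibitem{CT16} R.~Cominetti and A.~Torrico, ``Additive consistency of risk measures and its application to risk-averse routing in networks,'' arXiv:1312.4193, 2013.
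\bibitem{M05} I.~Milchtaich, ``Topological conditions for uniqueness of equilibrium in networks,'' \emph{Mathematics of Operations Research}, vol.~30, 2005.
\bibitem{CC19} L.~Cianfanelli and G.~Como, ``On stability of users equilibria in heterogeneous routing games,'' arXiv:1912.02007, 2019.
\bibitem{KW18} M.~Klimm and P.~Warode, ``Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians,'' arXiv:1811.08354, 2018.
\bibitem{HL03} R.~Holzman and N.~Law-Yone, ``Network structure and strong equilibrium in route selection games,'' \emph{Mathematical Social Sciences}, vol.~46, 2003.
\bibitem{M06} I.~Milchtaich, ``Network topology and the efficiency of equilibrium,'' \emph{Games and Economic Behavior}, vol.~57, 2006.
\bibitem{F10} D.~Fotakis, ``Congestion games with linearly independent paths: convergence time and price of anarchy,'' \emph{Theory of Computing Systems}, vol.~47, 2010.
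\bibitem{L88} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.
\bibitem{CLY24} X.~Chen, Y.~Li, and M.~Yannakakis, ``Computing a fixed point of contraction maps in polynomial queries,'' in \emph{ACM Symposium on Theory of Computing}, 2024.
\bibitem{C95} K.~L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{Journal of the ACM}, vol.~42, 1995.
\bibitem{M34} E.~J. McShane, ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, vol.~40, 1934.
\bibitem{FP03} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{WG10} Y.~Wang and F.~Gao, ``Deviation inequalities for an estimator of the conditional value-at-risk,'' \emph{Operations Research Letters}, vol.~38, 2010.
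\bibitem{CDT09} X.~Chen, X.~Deng, and S.-H. Teng, ``Settling the complexity of computing two-player Nash equilibria,'' \emph{Journal of the ACM}, vol.~56, 2009.
\end{thebibliography}
\end{document}
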